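# Sub-quadratic List Decoding of One-point Hermitian Codes Beyond the Johnson Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We list decode one-point Hermitian codes of length $n$ and fixed asymptotic rate $\rho$ from $(1-\sqrt\rho+\delta)n$ arbitrary errors in expected time $\tilde O(n^{(2+\omega)/3})$, where $\omega$ is the exponent of matrix multiplication. This holds in characteristic $p>1/(\sqrt\rho-\rho)$ for every $\rho\neq1/4$, in characteristic 2 for $1/4<\rho\le4/9$, and in characteristic 3 for $4/9<\rho\le1/2$. The constant $\delta>0$ depends only on $\rho$; we prove that it exists but do not compute it. Earlier decoders of this complexity stop short of the Johnson radius $(1-\sqrt\rho)n$. Our decoder finds a differential equation for the message, interpolates again modulo that equation, and eliminates the derivative. Under the same hypotheses it decodes Reed–Solomon codes beyond the Johnson radius in quasi-linear time.

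## I. Introduction

This article concerns the number of worst-case errors that a fast decoder for one-point Hermitian codes can correct. Nielsen and Beelen [1] realised the Guruswami–Sudan algorithm [2] for these codes in $\tilde O(n^{(2+\omega)/3}\ell^\omega s)$ field operations. Here $s$ is the multiplicity, $\ell$ is the list size, and $\tilde O$ hides logarithmic factors. For messages of pole order at most $m$, their radius approaches the Johnson radius $n-\sqrt{nm}$ from below as $s$ and $\ell$ grow.

Later work treats general curves and improves the dependence on $s$ and $\ell$ [3], [4], [5], removes the genus penalty [6], or makes the cost sensitive to the number of errors [7]. Power decoding has been pushed, experimentally, to the Guruswami–Sudan radius [8]. None of these decoders has a guaranteed radius beyond the Johnson radius.

For Reed–Solomon codes, Brakensiek, Chen, Putterman, Zhang and Zheng [9] passed the Johnson radius and reached capacity by interpolating with *hidden derivatives*; see also [10], [11]. Gabizon [12] obtained lists of linear size from a single derivative. These decoders solve a differential equation for the message, which takes polynomial time when the characteristic exceeds the message degree. That step is unavailable for Hermitian codes, whose characteristic $p$ is at most $n^{1/3}$: every $p$th power solves $f'=0$. The capacity-achieving algebraic geometry codes of [13] use specially constructed curves and evaluation points. We know of no published polynomial-time list decoder for one-point Hermitian codes that exceeds the Johnson radius by a constant fraction of $n$.

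We give such a decoder, with the same exponent as in [1].

**Definition 1:** A pair $(\rho,p)$, with $0<\rho<1$ and $p$ prime, is *admissible* if one of the following holds:

1. $\rho\ne1/4$ and $p>1/(\sqrt\rho-\rho)$;
2. $p=2$ and $1/4<\rho\le4/9$;
3. $p=3$ and $4/9<\rho\le1/2$.

For example, the first case contains all $p\ge5$ and all $\rho\neq 1/4$ between $0.08$ and $0.52$.

**Theorem 2:** For every $\rho\in(0,1)$ there is a $\delta>0$ with the following property. Consider a one-point Hermitian code of length $n$ and pole order $m\le\rho n$ in characteristic $p$, where $(\rho,p)$ is admissible. Every received word has $O(1)$ codewords within distance
$$(1-\sqrt\rho+\delta)\,n,$$
and a Las Vegas algorithm finds them all in expected $\tilde O(n^{(2+\omega)/3})$ field operations. The implied constants depend only on $\rho$.

The result is asymptotic. The proof gives no numerical value of $\delta$, and one should expect $\delta$ to be small and the implied constants to be large. Some restriction in small characteristic is natural. The Johnson radius is a real barrier for certain full-length Reed–Solomon codes in fixed characteristic [14], and a Hermitian code contains a repetition of a full-length Reed–Solomon code. We do not claim that Definition 1 is sharp.

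The decoder never solves a differential equation. It finds one equation $H(f,f')=0$, interpolates modulo $H$ to find an independent one, and takes a resultant. The main work is to prove that the second equation exists for every received word. A dimension count produces it unless $H$ has a factor that is linear in $f'$ and vanishes to unusually high order at the received points. We deal with such factors by intersection theory on a surface.

The local interpolation condition is the one-derivative case of [9], whose authors trace it to a better.codes submission by the user nasqret. Interpolation modulo earlier relations is also used in [13], and varying multiplicities in [15]. Finding one symmetric differential and then another on its zero locus is the strategy of Bogomolov [16] and Miyaoka [17] for curves on surfaces of general type. The counts of singularities and tangencies that we use are standard for foliations [18].

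Sections II and III recall the codes and the fast subroutines. Section IV constructs the first equation and Section V the second. Section VI assembles the decoder, and Section VII concludes. The geometric argument is in the Appendix.

## II. One-point Hermitian Codes

Let $q$ be a power of $p$, let $\mathbb F=\mathbb F_{q^2}$, and let $\mathcal H$ be the smooth projective curve $y^q+y=x^{q+1}$, with function field $F=\mathbb F(x,y)$. The following facts are standard [1], [19].

The genus is $g=q(q-1)/2$. The rational places are $P_\infty$ and $P_1,\dots,P_n$, where $n=q^3$. The functions with no pole outside $P_\infty$ form the ring $\mathcal R=\mathbb F[x,y]$, which has the $\mathbb F[x]$-basis $1,y,\dots,y^{q-1}$. We call $\deg_{\mathcal H}=-v_{P_\infty}$ the *order*. Every integer at least $2g$ is the order of an element of $\mathcal R$.

The differential $dx$ has divisor $(2g-2)P_\infty$, and $T_i=x-x(P_i)$ is a local parameter at $P_i$. The function $G=x^{q^2}-x$ has divisor $\sum_iP_i-nP_\infty$, and $G\equiv-T_i \pmod{T_i^2}$.

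**Definition 3:** For $2g-2<m<n$, the one-point Hermitian code of pole order $m$ consists of the words $(f(P_1),\dots,f(P_n))$ with $f\in\mathcal L(mP_\infty)$.

Write $f'=df/dx$. Since $y'=x^q$, differentiation preserves $\mathcal R$ and raises the order by at most $q^2$. Expanding $f\in\mathcal R$ in powers of $T_i$ shows that, in the local ring at $P_i$,
$$f\equiv f(P_i)+T_if' \pmod{T_i^2}. \tag{1}$$

Throughout, $\rho$ is fixed, $m\le\rho n$, and $r\in\mathbb F^n$ is the received word. Put
$$a=\sqrt\rho,\qquad \kappa=a-a^2,\qquad \bar m=\lfloor\rho n\rfloor+q^2 .$$
Then $a^2n\le\bar m=a^2n+o(n)$ and $g=o(n)$. Every message and its derivative have order at most $\bar m$. Constants may depend on $\rho$, but never on $q$ or $r$.

## III. Module Minimisation

We use the following tools from [1]. Costs count operations in $\mathbb F$.

**Proposition 4:** Let $b$ and $c$ be constants.

1. In time $\tilde O(n)$ one can compute an $R\in\mathcal R$ of order less than $n+2g$ with $R(P_i)=r_i$ for all $i$. Two elements of order at most $cn$ can be multiplied in the same time.
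2. Suppose we are given an $\mathcal R$-basis of a rank $b$ submodule of $\mathcal R^b$, with entries of order at most $cn$, and integers $D_1,\dots,D_b$ with $|D_j|\le cn$. Let $V$ be the set of vectors $v$ in the submodule with $\deg_{\mathcal H}v_j\le D_j$ for all $j$. In time $\tilde O(n^{(2+\omega)/3})$ one can find at most $qb$ elements of $V$ whose $\mathbb F[x]$-span contains $V$.
3. Given a non-zero polynomial over $\mathcal R$ of degree at most $b$, with coefficients of order at most $cn$, one can find its roots in $\mathcal L(mP_\infty)$ in expected time $\tilde O(n^{4/3})$.

Items 1 and 3 are in [1, Sections II and IV-A, Appendix A]. For item 2, multiply the basis by $1,y,\dots,y^{q-1}$. This gives a square $\mathbb F[x]$-matrix of size $qb$ and degree $O(q^2)$. Bring it to weak Popov form for the weighted degree $\max_j(\deg_{\mathcal H}v_j-D_j)$, using [1, Section III] and [20], at cost $\tilde O(q^{\omega+2})$. By the predictable degree property, the rows that lie in $V$ are as required.

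## IV. Interpolation with a Hidden Derivative

The variables $z_0$ and $z_1$ stand for the message and its derivative. Divisibility and irreducibility refer to $F[z_0,z_1]$, and $\deg$ is the total degree in $z_0,z_1$.

**Definition 5:** For $Q=\sum Q_{jb}z_0^j z_1^b\in F[z_0,z_1]$ and a place $P\ne P_\infty$, let
$$\mu_P(Q)=\min v_P(Q_{jb}),\qquad w(Q)=\max\{\deg_{\mathcal H}Q_{jb}+(j+b)\bar m\}.$$
Write $\mu_i=\mu_{P_i}$. With a new variable $\xi$, let
$$\nu_i(Q)=\mu_i\big(Q(r_i+T_iz_1+T_i^2\xi,\ z_1)\big),$$
where the minimum is now taken over the coefficients of a polynomial in $\xi,z_1$.

By Gauss's lemma, $\mu_P$, $\nu_i$ and $-w$ are valuations. For non-zero $Q$ we have $0\le\nu_i(Q)-\mu_i(Q)\le2\deg Q$. For $Q\in F[z_0]$, the number $\nu_i(Q)$ equals $\mu_i(Q(r_i+T_iu))$ with $u$ a variable, which is the usual Guruswami–Sudan multiplicity. If $Q\in\mathcal R[z_0,z_1]$ and $w(Q)\le cn$, then $\deg Q\le c/\rho$.

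**Lemma 6:** Let $Q\in\mathcal R[z_0,z_1]$ be non-zero. Scale a factor $H$ of $Q$ so that $H$ and $Q$ have the same lexicographically leading coefficient. Then $H\in\mathcal R[z_0,z_1]$ and $w(H)\le w(Q)$.

*Proof:* One coefficient of $Q/H$ equals 1. Hence $\mu_P(Q/H)\le0$ for all $P\ne P_\infty$, and $w(Q/H)\ge0$. ∎

**Definition 7:** Let $\mathcal A_{M,\ell}$ be the $F$-space of polynomials with $\deg_{z_1}\le M$ and $\deg\le\ell$. Put
$$\mathcal M^M_{s,\ell}=\{Q\in\mathcal A_{M,\ell}\cap\mathcal R[z_0,z_1]:\ \nu_i(Q)\ge s\text{ for all }i\},\qquad \mathcal M_{s,\ell}=\mathcal M^\ell_{s,\ell}.$$
For $H\in\mathcal R[z_0,z_1]$, let $\mathcal M_{s,\ell}(H)$ consist of the sums $Q_0+HU$ with $Q_0\in\mathcal M_{s,\ell}$, $U\in\mathcal R[z_0,z_1]$ and $\deg HU\le\ell$. We allow $H=0$.

**Theorem 8:** Let $Q\in\mathcal M_{s,\ell}(H)$ satisfy $w(Q)\le(sa-\theta)n$. Suppose that $f\in\mathcal L(mP_\infty)$ satisfies $H(f,f')=0$ and agrees with $r$ in more than $(a-\theta/s)n$ positions. Then $Q(f,f')=0$.

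*Proof:* Write $Q=Q_0+HU$ as in Definition 7. Then $Q(f,f')=Q_0(f,f')$. By (1), this element of $\mathcal R$ vanishes to order at least $s$ at each agreement position. It therefore has more than $(sa-\theta)n$ zeros, while its order is at most $w(Q)$. ∎

### A. An Explicit Basis

The next basis extends that of Lee and O'Sullivan [21] by one derivative. With $R$ as in Proposition 4, put
$$Z_0=z_0-R,\qquad Z_1=z_1-R',\qquad Z=Z_0+GZ_1 .$$
For $M\le\ell$, let $I$ be the set of non-negative integer triples $(h,j,b)$ such that $h+j+b\le\ell$, $j+b\le M$, and $h=0$ unless $j+b=M$.

**Proposition 9:** The products $Z_0^hZ^jZ_1^b$ with $(h,j,b)\in I$ form an $\mathcal R$-basis of $\mathcal A_{M,\ell}\cap\mathcal R[z_0,z_1]$. For coefficients $c_{hjb}\in F$,
$$\nu_i\Big(\sum_I c_{hjb}Z_0^hZ^jZ_1^b\Big)=\min_I\{v_{P_i}(c_{hjb})+h+2j\}.$$
Consequently, the polynomials $G^{\max(0,\,s-h-2j)}Z_0^hZ^jZ_1^b$ form an $\mathcal R$-basis of $\mathcal M^M_{s,\ell}$.

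*Proof:* The monomials in $Z_0,Z_1$ of degree at most $\ell$ and $Z_1$-degree at most $M$ form a basis. Those of degree $d$ span $Z_0^{d-\min(d,M)}$ times the binary forms of degree $\min(d,M)$. The substitution $Z_0\mapsto Z$ is unimodular on binary forms. This proves the first claim.

Now write $T=T_i$ and substitute $z_0=r_i+Tz_1+T^2\xi$. We have $R=r_i+TR'+T^2R_2$ and $G=-T+T^2G_2$, with $R_2$ and $G_2$ regular at $P_i$. Hence
$$Z_0=TZ_1+T^2(\xi-R_2),\qquad Z=T^2(\xi-R_2+G_2Z_1).$$
Modulo $T$, the polynomials $Z/T^2$ and $Z_1$ reduce to algebraically independent elements $\bar\xi$ and $\bar z$, and $Z_0/T$ also reduces to $\bar z$. So $T^{-h-2j}Z_0^hZ^jZ_1^b$ reduces to $\bar\xi^j\bar z^{h+b}$. These monomials are distinct, because $b=\min(h+b,M-j)$. This gives the formula for $\nu_i$, and the last claim follows from the divisor of $G$. ∎

### B. Counting Interpolants

**Definition 10:** The *gain* of a non-zero $Q\in F[z_0,z_1]$ is
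$$\gamma(Q)=\frac1n\Big(\sum_{P\ne P_\infty}\mu_P(Q)\deg P+a\sum_{i=1}^n\big(\nu_i(Q)-\mu_i(Q)\big)-w(Q)\Big).$$

The gain is additive on products and is zero on $F^*$. If $Q\in\mathcal R[z_0,z_1]$ and $w(Q)\le cn$, then $|\gamma(Q)|$ is bounded in terms of $c$.

Given $s$, $\theta$ and a non-zero $C\in\mathcal R[z_0,z_1]$, let $\mathcal E_{M,\ell}(C)$ be the vector bundle on $\mathcal H$ with generic fibre $\mathcal A_{M,\ell}$ whose stalks are given by these conditions on $U\in\mathcal A_{M,\ell}$:

- $\mu_P(CU)\ge0$ at each $P\ne P_\infty$;
- in addition, $\nu_i(CU)\ge s$ at $P_i$;
- $w(CU)\le(sa-\theta)n$ at $P_\infty$.

By Riemann–Roch, a bundle of bounded rank and degree at least $n$ has a non-zero global section once $q$ is large.

**Lemma 11:** Fix $M\ge0$ and $c$. There is a constant $c'$ such that the following holds for each $\ell\ge c'$ and all $q$ sufficiently large in terms of $M,c,\ell$. If $w(C)\le cn$, $|s-a\ell|\le c$ and $0\le\theta\le1$, then
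$$\left|\ \frac{\deg\mathcal E_{M,\ell}(C)}n-(M+1)\,\ell\left(\frac{(M-1)\kappa}2-\theta+\gamma(C)\right)\right|\le c'.$$

*Proof:* In this proof, $O(1)$ depends only on $M$, $c$ and $\rho$. The number of monomials in $\mathcal A_{M,\ell}$ and the sum of their degrees are
$$J=(M+1)(\ell+1-M/2),\qquad W=(M+1)\,\ell(\ell+1)/2+O(1).$$
Put $s_i=s-\nu_i(C)+\mu_i(C)=a\ell+O(1)$. For large $\ell$ we have $2M\le s_i\le\ell-M$. By Proposition 9, the lattice $\{\mu_i\ge0,\ \nu_i\ge s_i\}$ has colength
$$\lambda_i=\sum_{d<M}\sum_{j=0}^{d}(s_i-2j)+\sum_{j=0}^M\binom{s_i-2j+1}2=\frac{M+1}2\big(s_i^2-(M-1)s_i\big)+O(1)$$
in the lattice $\{\mu_i\ge0\}$. Adding the contributions of all places gives
$$\deg\mathcal E_{M,\ell}(C)=J\Big(\lfloor(sa-\theta)n\rfloor-w(C)+\sum_{P\ne P_\infty}\mu_P(C)\deg P\Big)-\bar mW-\sum_i\lambda_i .$$
By the definition of $\gamma$, this equals
$$nJ(\gamma(C)-\theta)+\sum_i\big(Jas_i-a^2W-\lambda_i\big)+o(n)$$
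as $q\to\infty$ with $\ell$ fixed. Up to $O(1)$, the $i$th summand is $M+1$ times
$$-\tfrac12(s_i-a\ell)^2+\big(1-\tfrac M2\big)as_i-\tfrac12a^2\ell+\tfrac{M-1}2s_i=\tfrac{M-1}2\,\kappa\ell+O(1).$$
The lemma follows. ∎

**Corollary 12:** There are constants $s_1,\ell_1$ such that, for all large $q$ and all $r$, some non-zero $H\in\mathcal M^2_{s_1,\ell_1}$ satisfies $w(H)\le(s_1a-\kappa/4)n$.

*Proof:* Apply Lemma 11 with $M=2$, $C=1$, $\theta=\kappa/4$, $s=\lceil a\ell\rceil$ and $\ell$ large. ∎

## V. Finding a Second Equation

By Theorem 8, all messages up to a radius beyond the Johnson radius satisfy $H(f,f')=0$, with $H$ as in Corollary 12. We now show that they satisfy an independent equation as well.

### A. Equations Linear in the Derivative

Admissibility is used only in the following statement, which is proved in the Appendix.

**Proposition 13:** For every $c$ there is a $\beta>0$ such that the following holds for all large $q$ with $(\rho,p)$ admissible, and for all $r$. Let $H=Bz_1-A$ be irreducible, with $A,B\in\mathcal R[z_0]$, $B\ne0$ and $w(H)\le cn$. Then either $\gamma(H)\le\kappa-\beta$, or $B$ has an irreducible factor $C$ with $\gamma(C)\ge\beta$.

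### B. Interpolating Modulo an Equation

In this subsection $(\rho,p)$ is admissible, $q$ is sufficiently large in terms of $c$, and $r$ is arbitrary.

**Proposition 14:** For every $c$ there are constants $s,\ell^*$ with the following property. Let $H\in\mathcal R[z_0,z_1]$ be irreducible, with $w(H)\le cn$, $\deg_{z_1}H\le2$ and $\partial H/\partial z_1\ne0$. Then some $Q\in\mathcal M_{s,\ell^*}(H)$ with $w(Q)\le(sa-1)n$ is not divisible by $H$.

*Proof:* Take $\beta$ from Proposition 13, decreased if necessary so that $\beta\le\kappa/2$. Put $M=\lceil3/\beta\rceil+1$, let $\ell$ be a large constant, and set
$$s=\lceil a\ell+(c+2)/a\rceil,\qquad \theta=1,\qquad \ell^*=\ell+\lceil Mc/\rho\rceil .$$
Write $e=\deg_{z_1}H\in\{1,2\}$ and $d=\deg H$. Below, $O(1)$ is independent of $\ell$.

*Case 1: $\gamma(H)\le e\kappa-\beta$.* The multiples of $H$ in $\mathcal A_{M,\ell}$ are exactly $H\mathcal A_{M-e,\ell-d}$. By the definition of the stalks, multiplication by $H$ therefore identifies $\mathcal E_{M-e,\ell-d}(H)$ with a saturated subbundle of $\mathcal E_{M,\ell}(1)$. By Lemma 11, the degree of the quotient bundle, divided by $n$, is
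$$\ell\Big(\big(Me-\tfrac{e^2}2\big)\kappa-e-(M-e+1)\gamma(H)\Big)+O(1)\ \ge\ \ell\big((M-1)\beta-2\big)-O(1).$$
This is at least 1 for large $\ell$, so the quotient has a non-zero global section.

Lift this section over the affine curve $\mathcal H\setminus\{P_\infty\}$. We obtain $Q_0\in\mathcal M^M_{s,\ell}$, not divisible by $H$. Regularity of the section at $P_\infty$ means that $w(Q_0-HU)\le(sa-1)n$ for some $U\in\mathcal A_{M-e,\ell-d}$.

By cancelling leading terms at $P_\infty$, choose $U_0\in\mathcal A_{M-e,\ell-d}\cap\mathcal R[z_0,z_1]$ such that every coefficient of $U-U_0$ has order less than $2g$. Then, for large $q$,
$$w\big(H(U-U_0)\big)\le cn+\ell\bar m+2g\le(c+a^2\ell+1)n\le(sa-1)n .$$
So $Q=Q_0-HU_0$ has the required properties.

*Case 2: $\gamma(H)>e\kappa-\beta$.* We first find $C\in\mathcal R[z_0,z_1]$, not divisible by $H$, with $w(C)\le cn$ and $\gamma(C)\ge\beta$. If $e=1$, Proposition 13 and Lemma 6 provide it.

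If $e=2$, take $C=\partial H/\partial z_1$. Then $\mu_P(C)\ge\mu_P(H)$ and $w(C)\le w(H)-\bar m$. In the variables $\xi,z_1$ of Definition 5, this derivative becomes $\partial_{z_1}-T_i^{-1}\partial_\xi$, so $\nu_i(C)\ge\nu_i(H)-1$. The place $P_i$ contributes $(1-a)\mu_i+a\nu_i$ to $n\gamma$. Therefore
$$\gamma(C)\ge\gamma(H)-a+a^2>\kappa-\beta\ge\beta .$$

By Lemma 11, the degree of $\mathcal E_{0,\ell}(C^M)$, divided by $n$, is at least $\ell(M\beta-\kappa/2-1)-O(1)$. So for large $\ell$ this bundle has a non-zero section $U\in F[z_0]$. The polynomial $Q=C^MU$ lies in $\mathcal M_{s,\ell^*}$ and satisfies $w(Q)\le(sa-1)n$. The irreducible $H$ divides neither $C$ nor $U$, so it does not divide $Q$. ∎

The next corollary lets the decoder avoid factoring $H$.

**Corollary 15:** For every $c$ there are constants $s_2,\ell_2$ with the following property. Let $H\in\mathcal R[z_0,z_1]$ be non-zero, with $w(H)\le cn$ and $\deg_{z_1}H\le2$. Let $H_0$ be an irreducible factor of $H$ with $\partial H_0/\partial z_1\ne0$. Then some element of $\mathcal M_{s_2,\ell_2}(H)$ with $w\le(s_2a-1)n$ is not divisible by $H_0$.

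*Proof:* The factor $H_0$ has multiplicity at most 2. Let $H_1$ be the part of $H$ prime to $H_0$, and scale both as in Lemma 6. Then $H_0^2H_1\in H\,\mathcal R[z_0,z_1]$.

Let $Q=Q_0+H_0U$ be given by Proposition 14 for $H_0$, and put $j=\lceil sa+c+1\rceil$. By the binomial theorem,
$$Q^jH_1\equiv Q_0^{j-1}(Q_0+jH_0U)H_1\pmod{H\,\mathcal R[z_0,z_1]}.$$
The right-hand side has $\nu_i\ge(j-1)s$ for all $i$. So $Q^jH_1\in\mathcal M_{s_2,\ell_2}(H)$ with $s_2=(j-1)s$ and $\ell_2=j\ell^*+\lceil c/\rho\rceil$. It is not divisible by $H_0$, and
$$w(Q^jH_1)\le\big(j(sa-1)+c\big)n\le(s_2a-1)n. \qquad ∎$$

## VI. Fast List Decoding

Take $s_1,\ell_1$ from Corollary 12, and take $s_2,\ell_2$ from Corollary 15 with $c=2s_1+1$. Fix
$$0<\delta<\min\{\kappa/(4s_1),\ 1/s_2\}.$$

**Algorithm 1:** The input is $r\in\mathbb F^n$.

1. Find a non-zero $H\in\mathcal M^2_{s_1,\ell_1}$ with $w(H)\le(s_1a-\kappa/4)n$.
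2. If $p=2$ and $H=Bz_1^2+A$ with $A,B\in\mathcal R[z_0]$, compute
$$\tilde H=\partial_x(AB)+z_1\,\partial_{z_0}(AB),$$
where $\partial_x$ differentiates the coefficients. If $\tilde H\ne0$, replace $H$ by $\tilde H$.
3. If $\deg_{z_1}H=0$, put $\Gamma=H$ and go to Step 6.
4. Let $V=\{Q\in\mathcal M_{s_2,\ell_2}(H):w(Q)\le(s_2a-1)n\}$. Find $O(q)$ elements of $V$ whose $\mathbb F[x]$-span contains $V$.
5. Draw uniformly random $\mathbb F$-linear combinations $Q$ of these elements until $Q\neq0$ and $\Gamma=\operatorname{Res}_{z_1}(H,Q)\ne0$.
6. Return the roots of $\Gamma\in\mathcal R[z_0]$ in $\mathcal L(mP_\infty)$ that agree with $r$ in at least $(a-\delta)n$ positions.

*Proof of Theorem 2:* Codes with $q$ below a constant can be decoded by exhaustive search, so assume that $q$ is large. Let $f$ be a message with at least $(a-\delta)n$ agreements.

*Correctness.* Step 1 succeeds by Corollary 12, and Theorem 8 gives $H(f,f')=0$.

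In the situation of Step 2 we have $(AB)(f)=(B(f)f')^2$. Differentiating gives $\tilde H(f,f')=0$. Also $w(\tilde H)\le2w(H)+q^2\le cn$.

After Step 2, every irreducible factor $H_0$ of $H$ that involves $z_1$ satisfies $\partial H_0/\partial z_1\ne0$. Indeed, a factor violating this is quadratic in $z_1$ and forces $p=2$. It can occur only if the polynomial from Step 1 was $Bz_1^2+A$, with $AB$ not a square in $F[z_0]$. The kernel of $d/dx$ on $F$ consists of the squares, so a polynomial killed by both $\partial_x$ and $\partial_{z_0}$ is a square. Hence $\tilde H\ne0$, and $H$ was replaced by a polynomial of $z_1$-degree at most 1.

There are at most two irreducible factors involving $z_1$. By Corollary 15, each of them fails to divide some element found in Step 4. It therefore divides the random $Q$ with probability at most $q^{-2}$. So Step 5 ends after an expected $O(1)$ trials.

Theorem 8 gives $Q(f,f')=0$. The resultant lies in the ideal generated by $H$ and $Q$, so $\Gamma(f)=0$. Since $\Gamma$ is non-zero of bounded degree, the list is complete and has size $O(1)$.

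*Complexity.* The bases of Proposition 9 have bounded rank and coefficients of order $O(n)$. They can be built in time $\tilde O(n)$. Step 1 is then an instance of Proposition 4(2).

For Step 4, consider the module of pairs $(Q,U)$ of polynomials over $\mathcal R$ with
$$\deg U\le\ell_2-\deg H\qquad\text{and}\qquad Q-HU\in\mathcal M_{s_2,\ell_2}.$$
It has a square basis, consisting of the pairs $(Q_0,0)$ for $Q_0$ in the basis of $\mathcal M_{s_2,\ell_2}$ and the pairs $(HU,U)$ for monomials $U$. In any pair we may reduce $U$ modulo $G^{s_2}$ without changing $Q$. So each $Q\in V$ occurs with a $U$ whose coefficients have order at most $(s_2+1)n$. Apply Proposition 4(2) with these bounds on $Q$ and $U$, and keep the first components.

Each combination in Step 5 costs $O(qn)=O(n^{4/3})$. The resultant is a determinant of bounded size, so it takes $O(1)$ multiplications in $\mathcal R$, and its coefficients have order $O(n)$. Step 6 costs $\tilde O(n^{4/3})$, by Proposition 4(3) and evaluation of $O(1)$ candidates. As $\omega\ge2$, the total is $\tilde O(n^{(2+\omega)/3})$. ∎

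**Corollary 16:** For every $\rho\in(0,1)$ there is a $\delta>0$ with the following property. Let $\mathbb K$ be a finite field of characteristic $p$, with $(\rho,p)$ admissible. Every Reed–Solomon code over $\mathbb K$ of length $n$ and dimension at most $\rho n$ can be list decoded from $(1-\sqrt\rho+\delta)n$ errors, with list size $O(1)$, in expected $\tilde O(n\log|\mathbb K|)$ operations in $\mathbb K$.

*Proof:* Replace $\mathcal H$ by the projective line and $\mathcal R$ by $\mathbb K[x]$, and let $n\to\infty$ in place of $q$. Take $\bar m=\lceil\rho n\rceil$ and $G=\prod_i(x-\alpha_i)$, where the $\alpha_i$ are the evaluation points. In the definition of $Z$, replace $G$ by the polynomial of degree less than $2n$ that is congruent to $\alpha_i-x$ modulo $(x-\alpha_i)^2$ for all $i$.

Sections IV and V and the Appendix apply as written. The matrices now have bounded size and degree $O(n)$, so module minimisation costs $\tilde O(n)$. Step 4 returns $O(1)$ elements, and each trial in Step 5 fails with probability at most $2/|\mathbb K|\le 2/n$. The roots are found by Alekhnovich's algorithm [22]. ∎

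## VII. Conclusion

For admissible rates and characteristics, one-point Hermitian codes can be list decoded a constant fraction beyond the Johnson radius at the asymptotic cost of fast Guruswami–Sudan decoding. The algorithm needs two module minimisations, a resultant and a root-finding step. It remains open to obtain a good explicit value of $\delta$, and to treat rate $1/4$ and the remaining rates in small characteristic.

## Appendix: Proof of Proposition 13

Suppose the proposition fails for some $c$. Then there is a sequence of instances with $q\to\infty$ and admissible characteristics in which
$$\gamma(H)\ge\kappa-o(1),\qquad \gamma(C)\le o(1)\ \text{ for every irreducible factor } C \text{ of } B. \tag{2}$$
We pass to subsequences freely. The degrees of $A$ and $B$ are bounded, and $A$ and $B$ are coprime.

### A. The Surface

Consider the $\mathbb P^1$-bundle over $\mathcal H$ with fibre coordinate $z_0$ away from $P_\infty$. Near $P_\infty$ the fibre coordinate is $T^{\bar m}z_0$, where $T$ is a local parameter. Blow up the $n$ points $(P_i,r_i)$ to obtain $\pi:X\to\mathcal H$.

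The fibre over $P_i$ consists of the exceptional curve $E_i$ and the strict transform $E_i'$, which meet in a node $O_i$. Let $\Phi$ be the numerical class of a fibre over a rational place. Let $S$ be the section $z_0=\infty$, so that $S^2=-\bar m$. Put
$$N=S+\bar m\Phi-a\sum_iE_i .$$
Then
$$N\Phi=1,\quad NE_i=a,\quad NE_i'=1-a,\quad NS=0,\quad N^2=\bar m-a^2n=o(n).$$
The canonical class is
$$K\equiv-2N+(\bar m+2g-2)\Phi+(1-2a)\sum_iE_i .$$

For a divisor $D$, write $t(D)=D\Phi$ and $v_i(D)=DE_i-a\,t(D)$. The class $D-t(D)N$ equals $-\sum_iv_i(D)E_i$ plus a multiple of $\Phi$. Hence, if $D$ and $D'$ have bounded $t$ and satisfy $ND=o(n)$ and $ND'=o(n)$, then
$$DD'=-\sum_iv_i(D)v_i(D')+o(n), \tag{3}$$
$$KD=t(D)\kappa n+(1-2a)\sum_iv_i(D)+o(n),\qquad SD=a\sum_iv_i(D)+o(n). \tag{4}$$

An irreducible $C\in F[z_0]$ defines a horizontal curve, which we also call $C$. As a rational function on $X$, the polynomial $C$ has order $\mu_P(C)$ along the strict transform of the fibre over $P\ne P_\infty$. It has order $\nu_i(C)$ along $E_i$, and order $-w(C)$ along the fibre over $P_\infty$. Intersecting its principal divisor with $N$ gives
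$$NC=-n\gamma(C). \tag{5}$$

### B. The Tangency Divisor

The equation $H=0$ defines the rational vector field $\partial_x+(A/B)\partial_{z_0}$. Let $\mathcal T\subset T_X(-\log S)$ be the saturated invertible subsheaf that it spans. The map $\mathcal T\to\pi^*T_{\mathcal H}$ is non-zero. Let $\mathcal B\ge0$ be its divisor of zeros, so that
$$\mathcal T^{-1}\equiv\mathcal B+(2g-2)\Phi .$$
Write $\mathcal B=\mathcal B^h+\mathcal B^v$ for the horizontal and vertical parts. The part $\mathcal B^h$ consists of the factors of $B$, with their multiplicities, and possibly a multiple of $S$. Its degree $t=t(\mathcal B^h)=\max(\deg B,\deg A-1)$ is bounded, so we may take $t$ to be constant.

At the generic point of a vertical curve, choose local coordinates $(T,u)$, with $T$ a local parameter on $\mathcal H$. Write the vector field, up to scaling, as $\partial_T+\psi\partial_u$. The multiplicity of the curve in $\mathcal B$ is the pole order of $\psi$ along it. There are three cases.

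- On the strict transform of the fibre over $P\neq P_\infty$, we have $\psi=A/B$ up to a unit. The multiplicity is $\mu_P(B)-\mu_P(H)$.
- On $E_i$, put $z_0=r_i+T_iu$. Then $\psi=(A-uB)/(T_iB)$. The substitution of Definition 5 turns $H$ into $(uB-A)-T_iB\xi$, so $\nu_i(H)=\min\{\nu_i(uB-A),\nu_i(B)+1\}$. The multiplicity is $\nu_i(B)+1-\nu_i(H)$.
- Over $P_\infty$, put $u=T^{\bar m}z_0$. Then $\psi=\bar mu/T+T^{\bar m}(dx/dT)A/B$. The multiplicity is $w(H)-w(B)-\bar m+O(g+1)$.

Summing these gives $N\mathcal B^v=n(\gamma(B)-\gamma(H)+\kappa)+o(n)$. By (5), $N\mathcal B^h=-n\gamma(B)$. Therefore, by (2),
$$N\mathcal B=n(\kappa-\gamma(H))+o(n)\le o(n).$$

By (2) and (5), each of the boundedly many horizontal components $C$ of $\mathcal B$ satisfies $NC\ge-o(n)$. Each vertical component has $N$-degree at least $\min(a,1-a)$. It follows that $NC=o(n)$ for every horizontal component, so (3) and (4) apply to these components and to $\mathcal B^h$.

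It also follows that $\mathcal B^v$ has $o(n)$ components, counted with multiplicity and degree. So its intersection numbers with $K$, with $S$ and with the horizontal components are $o(n)$. Moreover $(\mathcal B^v)^2\le0$. From now on, write $v_i=v_i(\mathcal B^h)$.

### C. Four Inequalities

*The section at infinity.* Since $\mathcal T$ is saturated, it maps non-trivially to $T_X(-\log S)|_S$. This bundle is an extension of $T_S$ by $\mathcal O_S$. Thus $\deg\mathcal T|_S\le2$, and $\mathcal BS\ge-o(n)$. By (4),
$$\sum_iv_i\ge-o(n). \tag{6}$$

*Singular points.* The bundle $T_X(-\log S)\otimes\mathcal T^{-1}$ has a section with isolated zeros, so its second Chern number is non-negative. The bundle $T_X(-\log S)$ has $c_1=-K-S$ and $c_2=n+2-2g$. Hence
$$n-(K+S)\mathcal B+\mathcal B^2\ge-o(n).$$
By (3) and (4), this gives
$$t\kappa n+(1-a)\sum_iv_i+\sum_iv_i^2\le n+o(n). \tag{7}$$
Together, (6) and (7) imply $t\kappa\le1$.

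*Nodes.* The differential of $\pi$ vanishes at $O_i$, so $\mathcal B$ contains every node. All but $o(n)$ of the nodes therefore lie on $\mathcal B^h$.

Let $C$ be a horizontal component that is separable over $\mathcal H$, with local equation $\phi$. Then $dT\wedge d\phi$ defines a non-zero section of $\mathcal O(K-\pi^*K_{\mathcal H}+C)|_C$, and this section vanishes at every node on $C$. Since $C^2\le o(n)$ by (3),
$$\#\{i:O_i\in C\}\le(K+C)C+o(n)\le KC+o(n). \tag{8}$$

*Tangency.* Let $C\ne S$ be a separable horizontal component, with local equation $\phi$, and let $\vartheta$ be a local generator of $\mathcal T$. At the generic point of $C$, the vector field $\vartheta$ is non-zero and tangent to the fibres, whereas $C$ is transverse to them. So $\vartheta(\phi)$ defines a non-zero section of $\mathcal T^{-1}(C)|_C$. Thus $(\mathcal B+C)C\ge-o(n)$, and so
$$\mathcal BC\ge-o(n). \tag{9}$$
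We saw above that (9) also holds for $C=S$.

### D. The Contradiction

*Suppose that all horizontal components are separable.* Summing (9) with multiplicities gives $(\mathcal B^h)^2\ge-o(n)$. By (3), $\sum_iv_i^2=o(n)$, and hence $\sum_iv_i=o(n)$. Each $v_i+ta$ is an integer, so $b=ta$ is an integer.

By (8), $KC\ge-o(n)$ for each component $C$. Summing (8) over the components, and then using (4), gives
$$n\le K\mathcal B^h+o(n)=t\kappa n+o(n).$$
So $t\kappa=1$, which says that $b(t-b)=t$, or $(b-1)(t-b-1)=1$. Since $0<b<t$, we get $b=2$ and $t=4$. Then $\rho=1/4$, which is not admissible.

*Suppose that some horizontal component $C$ is inseparable.* Then $p$ divides $t(C)$, so $p\le t\le1/\kappa$. This rules out case 1 of Definition 1. In cases 2 and 3 we have $a>1-1/p$ and $\kappa>1/5$, so $t\le4$.

We claim that $t\le p+1$. Only $p=2$ and $t=4$ needs to be excluded. In that case $1/2<a\le2/3$. Put $\lambda=4a-2\in(0,2/3]$. As $v_i+\lambda$ is an integer, $(v_i+\lambda)(v_i+\lambda-1)\ge0$, that is,
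$$v_i^2\ge(1-2\lambda)v_i+\lambda(1-\lambda).$$
Since $4\kappa=1-\lambda^2/4$, the left-hand side of (7) is at least
$$\big(1+\lambda-\tfrac54\lambda^2\big)n+(6-9a)\sum_iv_i .$$
Here $\lambda-\frac54\lambda^2>0$ and $6-9a\ge0$, so (6) contradicts (7). This proves the claim.

Consequently $t(C)=p$, and any other horizontal component has $t=1$. A curve through a node meets both components of that fibre, so it has $t\ge2$. Therefore $C$ contains all but $o(n)$ of the nodes. At each of these nodes $CE_i'\ge1$, so $CE_i\le p-1$. For the remaining $i$ we have $CE_i\le p$. Since $C\ne S$, formula (4) gives
$$0\le SC\le a(p-1-pa)\,n+o(n).$$
This contradicts $a>1-1/p$. ∎
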